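\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Local Covariance Operators beyond\\ Independent Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local covariance operator of a random function describes its spread in a small ball. Mas proved that, for independent smooth coordinates, each cell of its matrix behaves to first order like a cell of a multiple of the identity. We prove non-asymptotic operator inequalities of this kind, including two-sided bounds for the inverse, for every log-concave law on a Hilbert space. Neither independence nor smoothness is assumed. Mas's first order limit follows on a dense set of points whenever the covariance eigenvalues are $o(k^{-2})$. This threshold, which is the decay rate of Brownian motion, is sharp, and so is our rate of convergence. For independent coordinates we obtain an explicit equivalent of the whole operator, uniformly over all directions.
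\end{abstract}

\section{Introduction}

\subsection{The general framework}

Growth records, spectra and electricity loads are usually modelled as random elements of a function space. Principal component analysis describes how such curves spread around their mean (Dauxois, Pousse and Romain (1982)). A nonparametric method uses only the curves within distance $h$ of a target $x_0$, and so depends on how these particular curves are spread. Mas (2008) studied the corresponding \emph{local covariance operator}. His main theorem gives the asymptotics of each fixed cell of its matrix when the coordinates are independent. He left open the form of the remainder in operator norm, the behaviour of the local mean and that of the inverse. We strengthen his theorem in three ways.

\begin{itemize}
\item The two-term expansion holds without independence and without any assumption on small ball probabilities (Theorem \ref{cell}).
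\item For all log-concave laws, smooth or not, we bound the local covariance, its inverse and the local mean at every bandwidth (Theorem \ref{main}). We find the exact condition on the spectrum under which the first order limit holds throughout this class (Corollary \ref{cor} and Theorem \ref{sharp}). This is the main contribution.
\item For independent coordinates we give an equivalent of the operator itself, which identifies the remainder (Theorem \ref{indep}).
\end{itemize}

The operator has since appeared mostly in regression. Berlinet, Elamine and Mas (2011) keep the independence assumption. Ferraty and Nagy (2022) assume that the conditional moments are differentiable and that a limiting matrix is positive definite. Jirak, Kneip, Meister and Pahl (2025) bound one entry of the inverse of a finite local moment matrix and, for Gaussian data, bound the diagonal cells by their unconditional values. In probability, Mukerjee and Ong (2015) prove moment inequalities for a normal vector truncated to a centred ball, and Aurzada, Lifshits and Schickentanz (2023) find the weak limit of Brownian motion conditioned on a small $L^2$ norm. We know of no earlier asymptotically exact result for general log-concave laws, and of no earlier equivalent that is uniform over directions.

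\subsection{The Hilbert setting}

Let $H$ be a separable Hilbert space of infinite dimension. We write $(u\otimes y)(t)=\ip uty$ and $\|\cdot\|_\infty$ for the operator norm. For selfadjoint operators, $S\preceq T$ means $\ip{Su}u\le\ip{Tu}u$ for all $u$. The random element $X$ is centred and square integrable. Its covariance $\Gamma=\E(X\otimes X)$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The dense subspace $H_\Gamma=\Gamma^{1/2}H$ carries the norm $\|u\|_\Gamma=\|\Gamma^{-1/2}u\|$ and contains the eigenvectors of $\Gamma$. The letter $c$ denotes a positive constant that may change from line to line.

\section{Local covariance operators}

Fix $x_0$ in the support of $X$, and put $Z=X-x_0$ and $F(h)=\PP(\|Z\|\le h)$. As in Mas (2008), the kernel $K\geq0$ vanishes outside $[0,1]$, is Lipschitz on $[0,1]$, and satisfies $K(1)>0$. We write $\PP_h$ and $\E_h$ for probability and expectation given $\|Z\|\le h$.

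\begin{definition}
The local covariance operator, the local mean and the centred local covariance are
\[
\Gamma_K=\E\big[K(\|Z\|/h)\,Z\otimes Z\big],\quad m_h=\E_hZ,\quad C_h=\E_h(Z\otimes Z)-m_h\otimes m_h .
\]
\end{definition}

Our normalizations are
\[
v(h)=\int_0^hsK(s/h)F(s)\,ds,\qquad w(h)=\int_0^hsK(s/h)\int_0^stF(t)\,dt\,ds
\]
and
\[
\tau=\tau(h)=\E_h\phi(Z),\qquad\text{where }\phi(z)=\tfrac12(h^2-\|z\|^2).
\]
Thus $0<\tau\le h^2/2$. For the uniform kernel, $\tau=v(h)/F(h)$ and $\Gamma_K/v(h)=(C_h+m_h\otimes m_h)/\tau$.

Mas assumes that the coordinates $\ip X{e_i}$ in some orthonormal basis are independent with smooth densities $f_i$, and that $F'$ belongs to de Haan's class Gamma with auxiliary function $\rho$. His Theorem 1 reads, for fixed $i$ and $j$,
\begin{equation}\label{mas}
\ip{\Gamma_Ke_i}{e_j}\sim\tilde v(h)\delta_{ij}+\tilde w(h)\mathcal R_{ij}.
\end{equation}
Here $\mathcal R_{ii}=f_i''/f_i$ and $\mathcal R_{ij}=f_i'f_j'/(f_if_j)$ for $i\ne j$, evaluated at the coordinates of $x_0$. The sequences $\tilde v$ and $\tilde w$ equal $\int_0^hK(s/h)(s\rho(s))^pF'(s)\,ds$ with $p=1$ and $p=2$. Gamma variation gives $F\sim\rho F'$ and $\int_0^stF(t)\,dt\sim s\rho(s)F(s)$ (Bingham, Goldie and Teugels (1987), Section 3.10). Hence $\tilde v\sim v$ and $\tilde w\sim w$ under his assumptions.

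\section{Intermezzo about log-concave laws}

A law $\mu$ is log-concave if
\[
\mu((1-\eta)A+\eta B)\ge\mu(A)^{1-\eta}\mu(B)^\eta
\]
for all compact $A,B$ and $0<\eta<1$. Examples are Gaussian laws, series with independent uniform, exponential or logistic coefficients, and any of these conditioned on a convex shape constraint of positive probability. We use three known facts.

\medskip\noindent\textbf{Fact 1} (Pr\'ekopa (1973), Borell (1974)). Log-concavity is preserved by products, continuous affine maps and conditioning on convex sets. If $Y$ is log-concave, so is the function $z\mapsto\E\exp(-\|Y-z\|^2)$.

\medskip\noindent\textbf{Fact 2} (see Lov\'asz and Vempala (2007), Section 5). A real log-concave variable $\xi$ of variance $\sigma^2>0$ has a density bounded by $1/\sigma$, so that $\E|\xi|\ge\sigma/4$. Moreover $\E|\xi|^p\le c_p(\E\xi^2)^{p/2}$ for $p\ge2$.

\medskip\noindent\textbf{Fact 3} (Fradelizi and Gu\'edon (2004)). Let $g_1,g_2$ be continuous on a compact convex subset of $\R^n$. Among log-concave laws on this set with $\int g_1\ge0$, the maximum of $\int g_2$ is attained either at a Dirac mass or at a law with log-affine density on a segment and $\int g_1=0$.

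\medskip Suppose that $X$ is log-concave. Then $F$ is positive and log-concave on $(0,\infty)$, hence continuous. The function $G(t)=\PP_h(\phi(Z)\ge t)$ is also log-concave and $G(0)=1$, so $G(s+t)\le G(s)G(t)$. Integrating over $s,t>0$ gives
\begin{equation}\label{phi}
\E_h\phi(Z)^2\le2\tau^2 .
\end{equation}
Small ball probabilities will enter through the two functions
\[
\mathcal D(t)=\sum_k\log(1+\lambda_k/t),\qquad\Lambda(x,t)=-\log\E\exp(-\|X-x\|^2/t).
\]

\section{Main results}

We consider in turn fixed cells, operator bounds for log-concave laws, and the case of independent coordinates. All proofs are in Section \ref{proofs}.

\subsection{Cell-by-cell results}

Let $E$ be a finite dimensional subspace and write $z=(t,y)\in E\oplus E^\perp$.

\medskip\noindent\textbf{Assumption $\mathbf A_1$:} \textit{Near $0$ the law of $Z$ is $f(t,y)\,dt\,\pi(dy)$, where $\pi$ is a probability on $E^\perp$ and $f$ is positive and $C^2$ in $t$. The matrix $\nabla_t^2f/f$ has a limit $\mathcal R$ as $(t,y)\to0$.}

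\begin{theorem}\label{cell}
Under $\mathbf A_1$, for $u,u'\in E$ and $h\to0$,
\[
\ip{\Gamma_Ku}{u'}=v(h)\ip u{u'}+w(h)\big(\ip{\mathcal Ru}{u'}+o(1)\big).
\]
This holds for every bounded measurable $K\ge0$ supported on $[0,1]$.
\end{theorem}

For independent coordinates with $C^2$ densities, $E=\mathrm{span}(e_i,e_j)$ gives (\ref{mas}). On the diagonal the remainder improves from $o(v)$ to $o(w)$.

\subsection{Norm results for log-concave laws}

\noindent\textbf{Assumption $\mathbf A_2$:} \textit{The law of $X$ is log-concave.}

\begin{theorem}\label{main}
There is a universal constant $c_0$ with the following property. Assume $\mathbf A_2$, let $h>0$ and $0<\varepsilon<1$, and set
\[
\Delta=1+\mathcal D(\tau)+\Lambda\Big(\frac{x_0}{1-\varepsilon},\tau\Big),\qquad\kappa=\frac{c_0}\varepsilon\sqrt\tau\,\Delta .
\]
Then
\begin{equation}\label{upper}
C_h\preceq\tau I ,
\end{equation}
and for all $u\in H_\Gamma$ and $y\in H$,
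\begin{equation}\label{key}
|\ip{C_hu-\tau u}y|\le\kappa\sqrt\tau\,\|u\|_\Gamma\|C_h^{1/2}y\|,\qquad|\ip{m_h}u|\le\kappa\sqrt\tau\,\|u\|_\Gamma .
\end{equation}
Consequently $\|(C_h/\tau-I)\Gamma^{1/2}\|_\infty\le\kappa$, the domain of $C_h^{-1/2}$ contains $H_\Gamma$, and
\begin{equation}\label{inverse}
\|u\|\le\sqrt\tau\,\|C_h^{-1/2}u\|\le\|u\|+\kappa\|u\|_\Gamma .
\end{equation}
\end{theorem}

Call $x_0$ an \emph{inner point} if $x_0=(1-\varepsilon)x_1$ with $0<\varepsilon<1$ and $\sqrt t\,\Lambda(x_1,t)\to0$ as $t\to0$.

\begin{corollary}\label{cor}
Assume $\mathbf A_2$ and $k^2\lambda_k\to0$. The inner points are dense in the support and include $0$. At each of them, as $h\to0$:
\begin{enumerate}
\item[(i)] $C_hu/\tau\to u$ for every $u\in H$, and $\|C_h\|_\infty\sim\tau$;
\item[(ii)] $\ip{\Gamma_Ku}{u'}/v(h)\to\ip u{u'}$ for all $u,u'\in H_\Gamma$;
\item[(iii)] for each fixed $p\ge2$, the $p$th eigenvalue of $\Gamma_K$ is equivalent to $v(h)$. This also holds for $p=1$ if $X$ is symmetric and $x_0=0$.
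\end{enumerate}
If $\sum_k\sqrt{\lambda_k}<\infty$, then for almost every value $x$ of $X$ all the points $(1-\varepsilon)x$ are inner.
\end{corollary}

By (i), the constant in (\ref{upper}) is optimal. If $x_0=0$ and $\lambda_k=O(k^{-a})$ with $a\ge2$, Lemma \ref{ball} below gives $\Delta=O(\tau^{-1/a})$, so that $\kappa=O(\tau^{1/2-1/a})$. Neither this rate nor the condition $k^2\lambda_k\to0$ can be improved.

\begin{theorem}\label{sharp}
Let $a\ge2$, and let $(\bar\lambda_k)$ be positive and nonincreasing with $\limsup_kk^a\bar\lambda_k>0$. There exist a bounded symmetric log-concave $X$ with $0<\lambda_k\le\bar\lambda_k$, a unit eigenvector $e$ of $\Gamma$ and $c>0$ such that, at $x_0=0$ and along a sequence $h\to0$,
\[
\ip{C_he}e\le\tau\,\big(1-c\,\tau^{1/2-1/a}\big).
\]
For $a=2$ we have moreover $\liminf_{h\to0}\ip{\Gamma_Ke}e/v(h)<1$.
\end{theorem}

Thus the limit $\ip{\Gamma_Ke_i}{e_j}/v(h)\to\delta_{ij}$, at the mean and in an eigenbasis of $\Gamma$, holds for all log-concave laws with $\lambda_k\le\bar\lambda_k$ \emph{if and only if} $k^2\bar\lambda_k\to0$.

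\begin{remark}
Inequality (\ref{upper}) is a sharp form, for linear functionals, of concentration on uniformly convex bodies (Gromov and Milman (1987)). The example in Theorem \ref{sharp} couples one coordinate to high dimensional blocks through convex constraints. Related constructions show that Gaussian tilting can inflate a covariance (Bizeul (2023), Gao, Ji and Liu (2026)).
\end{remark}

\subsection{Norm results for independent coordinates}

For $\theta>0$ let $\PP^\theta$ be the probability with density proportional to $\exp(-\theta\|Z\|^2/2)$ with respect to $\PP$.

\medskip\noindent\textbf{Assumption $\mathbf A_3$:} \textit{The coordinates $Z_k=\ip Z{e_k}$ in some orthonormal basis are independent. There is $L$ such that, under every $\PP^\theta$, each $Z_k$, once centred and scaled to unit variance, has its density and its sixth moment bounded by $L$.}\medskip

By Fact 2 this holds for independent log-concave coordinates and every $x_0$. The function $\E^\theta\|Z\|^2$ decreases continuously to $0$. For small $h$ we may therefore define $\theta=\theta(h)$ by $\E^\theta\|Z\|^2=h^2$, and $\theta(h)\to\infty$. Let $m$ and $\Sigma$ be the mean and the (diagonal) covariance of $Z$ under $\PP^\theta$, and put
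\begin{gather*}
S=\tfrac\theta2(\|Z\|^2-h^2),\qquad s_k^2=\mathrm{Var}^\theta(\tfrac\theta2Z_k^2),\qquad s^2=\sum_ks_k^2,\\
g=\E^\theta(SZ)/s,\qquad\delta=\max(1,\sup\nolimits_ks_k)/s .
\end{gather*}
All these quantities are computed from one dimensional integrals.

\begin{theorem}\label{indep}
Assume $\mathbf A_3$. There is $c=c(L,K)$ such that, whenever $\delta\le1/c$, the operator
\[
R_h=\frac{\Gamma_K}{\E K(\|Z\|/h)}-(\Sigma+m\otimes m-g\otimes g)
\]
satisfies
\[
-c\delta(\Sigma+m\otimes m)\preceq R_h\preceq c\delta(\Sigma+m\otimes m).
\]
If $\delta\to0$, then $\E K(\|Z\|/h)\sim\theta v(h)$.
\end{theorem}

Exponential tilting is the classical tool for small ball probabilities (see Lifshits (1997)). The term $g\otimes g$ is the analogue of the correction between ensembles of Lebowitz, Percus and Verlet (1967).

\begin{example}[Gauss]
Let $X$ be Gaussian and $(e_k)$ the eigenbasis of $\Gamma$. Then
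\[
\Sigma=\Gamma(I+\theta\Gamma)^{-1},\qquad m=-(I+\theta\Gamma)^{-1}x_0,\qquad g=\theta\Sigma m/s .
\]
With $b_k=\theta\lambda_k/(1+\theta\lambda_k)$ we have $b_k^2/2\le s_k^2\le b_k^2(1/2+\ip{x_0}{e_k}^2/\lambda_k)$. In particular $s^2\ge kb_k^2/2$ and $s\to\infty$. So $\delta\to0$ whenever $\ip{x_0}{e_k}^2=o(k\lambda_k)$, which covers almost every $x_0$. If $x_0\in H_\Gamma$, dominated convergence gives $\theta\|m\|^2\to0$, and hence
\[
\big\|\Gamma_K-v(h)I+v(h)(I+\theta\Gamma)^{-1}\big\|_\infty=o(v(h)).
\]
\end{example}

\begin{example}[Irregular densities]
Let $Z_k=\sqrt{\gamma_k}\,\zeta_k$ be independent. Suppose that, uniformly in $k$, the $\zeta_k$ have bounded sixth moments and densities that are bounded above on $\R$ and bounded below on $[-1,1]$. Under $\PP^\theta$ the variables $\max(1,\theta\gamma_k)^{1/2}\zeta_k$ have the same three properties, uniformly in $\theta$. Hence $\mathbf A_3$ holds, $s_k\asymp\min(1,\theta\gamma_k)$ and $\delta\to0$. The squared correlation of $Z_k$ and $Z_k^2$ is at most some $r<1$, so $g\otimes g\preceq r\Sigma$. The ratio of the quadratic forms of $\Gamma_K$ and $\theta v(h)(\Sigma+m\otimes m-g\otimes g)$ therefore tends to $1$ uniformly on $H\setminus\{0\}$. So does the ratio of their $p$th eigenvalues, uniformly in $p$.
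\end{example}

\begin{remark}
Theorem 2 of Mas (2008) states that $\|\Gamma_K-v(h)I\|_\infty=O(v(h))$, and he asks for the operator behind this bound. Theorem \ref{indep} supplies it. His hypothesis is that the relative oscillations of the densities of the $Z_k$ on a fixed neighbourhood of $0$ are square summable. Read literally it cannot hold: it would bound these densities near $0$ uniformly for large $k$, whereas $Z_k\to0$ almost surely.
\end{remark}

\subsection{Conclusion and perspectives}

For log-concave laws with eigenvalues smaller in order than those of Brownian motion, convexity replaces all the distributional assumptions behind the first order term of (\ref{mas}). Otherwise some further structure, such as independence, is needed. We have not proved Corollary \ref{cor} at almost every $x_0$, since our argument needs the contraction by $1-\varepsilon$. We have also not studied the empirical operator.

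\section{Mathematical derivations}\label{proofs}

Put $k_0(r)=K(r/h)$ and $k_{j+1}(r)=\int_r^\infty sk_j(s)\,ds$. Fubini's theorem gives
\begin{equation}\label{vw}
v(h)=\E k_1(\|Z\|),\qquad w(h)=\E k_2(\|Z\|).
\end{equation}

\subsection{Preliminary material}

The first lemma uses the known link between small balls with random centres and coding (see Dereich (2003)).

\begin{lemma}\label{ball}
Let $Y$ be centred and log-concave in a separable Hilbert space, with covariance $Q$. Put $\Psi(z)=-\log\E\exp(-\|Y-z\|^2)$ and $d=\log\det(I+Q)$.
\begin{enumerate}
\item[(a)] $\E\Psi(Y)\le\frac52d$.
\item[(b)] If $0\le\pi\le\beta$ is a random variable with mean $1$, then $\Psi(\E(\pi Y))\le\frac52\beta d$.
\item[(c)] If $|\ip zy|\le\frac18\|Q^{1/2}y\|$ for all $y$, then $\Psi(z)\le5d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_k$ be the coordinates of $Y$ in an eigenbasis of $Q$ and $q_k$ their variances. Put $O=(Y_k+G_k)_{k\le n}$, with independent standard normal $G_k$. Let $Y'$ be a conditionally independent copy of $Y$ given $O$. Apply the Gibbs variational inequality to the law of $Y'$ given $Y$, and average. With $\mathcal I$ denoting mutual information, this gives
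\[
\E\Psi(Y)\le\mathcal I(Y;Y')+\E\|Y-Y'\|^2 .
\]
Data processing and the Gaussian channel bound give $\mathcal I(Y;Y')\le\mathcal I(Y;O)\le d/2$. By comparison with a linear predictor,
\[
\E\|Y-Y'\|^2=2\E\|Y-\E(Y|O)\|^2\le2\sum_{k\le n}\frac{q_k}{1+q_k}+2\sum_{k>n}q_k .
\]
Since $q/(1+q)\le\log(1+q)$, letting $n\to\infty$ proves (a). The function $\Psi$ is nonnegative, continuous and convex (Fact 1), so (b) follows from Jensen's inequality.

In (c), Fact 2 gives $|\ip zy|\le\frac12\E|\ip Yy|$. By the Hahn--Banach theorem in $L^1$, $z=\E(fY)$ for some $f$ with $|f|\le1/2$. Apply (b) to $\pi=1+f-\E f$.
\end{proof}

The next lemma replaces integration by parts. It needs no differentiability of the law $\mu$ of $Z$.

\begin{lemma}\label{ibp}
Assume $\mathbf A_2$. Let $\psi=\phi\cdot(\ell\circ T)$, where $T$ is continuous and affine on $H$ and $\ell$ is positive and $C^1$ on $\R$. For every bounded closed set $A$ with $\mu(A)>0$,
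\[
\E_h\inf_{a\in A}\ip{\nabla\psi(Z)}{a-Z}\le\log\frac{F(h)}{\mu(A)}\;\E_h\psi(Z).
\]
\end{lemma}

\begin{proof}
The positive part $\psi_+$ is Lipschitz and vanishes outside the ball of radius $h$. For $0<\eta\le1/2$ let
\[
\psi_\eta(z)=\sup_{a\in A}\psi_+\Big(z+\frac\eta{1-\eta}(z-a)\Big).
\]
For $t>0$ we have $\{\psi_\eta>t\}=(1-\eta)\{\psi_+>t\}+\eta A$ and $\mu(\psi_+>t)\le F(h)$. Log-concavity and integration in $t$ yield
\[
\int\psi_\eta\,d\mu\ge\big(\mu(A)/F(h)\big)^\eta\int\psi_+\,d\mu .
\]
The quotients $(\psi_\eta-\psi_+)/\eta$ are uniformly bounded. As $\eta\to0$ they tend to $\sup_{a\in A}\ip{\nabla\psi(z)}{z-a}$ if $\|z\|<h$, and to $0$ if $\|z\|>h$. The sphere is null because $F$ is continuous. Dominated convergence concludes the proof.
\end{proof}

\begin{lemma}\label{kernel}
Assume $\mathbf A_2$. If $\tau/h^2\to0$ along a sequence, then along it, uniformly in $u$,
\[
\ip{\Gamma_Ku}u/v(h)=(1+o(1))\,\E_h\ip Zu^2/\tau .
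\]
\end{lemma}

\begin{proof}
On the ball, $|k_0(\|z\|)-K(1)|\le c\phi(z)/h^2$ and $|k_1(\|z\|)-K(1)\phi(z)|\le c\phi(z)^2/h^2$. By the Cauchy--Schwarz inequality, Fact 2, (\ref{phi}) and (\ref{vw}), both $\ip{\Gamma_Ku}u/\E_h\ip Zu^2$ and $v(h)/\tau$ equal $K(1)F(h)(1+O(\tau/h^2))$.
\end{proof}

\begin{lemma}\label{cf}
Let $\eta$ be centred with variance $1$, and with density and sixth moment bounded by $L$. Let $Y=a\eta+b(\eta^2-1)$ have variance $1$ and characteristic function $\chi$. Then, with $c=c(L)$ and for $p\ge3$,
\[
\E|Y|^3\le c,\qquad|\chi(\omega)|\le e^{-\min(1,\omega^2)/c},\qquad\int_\R|\chi|^p\le c/\sqrt p .
\]
\end{lemma}

\begin{proof}
First take $P(x)=ax+b(x^2-1)$ with $\max(|a|,|b|)=1$, and $0<t\le1/2$. If $|b|\ge t^{1/3}$, the event $|P'(\eta)|\le t$ has probability at most $Lt^{2/3}$. Otherwise $|a|=1$ and the event forces $|b\eta|\ge1/4$, which has probability at most $16t^{2/3}$. As $P$ is at most two-to-one, a Borel set $B$ of Lebesgue measure $|B|$ satisfies $\PP(P(\eta)\in B)\le ct^{2/3}+2L|B|/t$. Taking $t=|B|^{3/5}$ when $|B|$ is small gives
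\begin{equation}\label{anti}
\PP(P(\eta)\in B)\le c|B|^{2/5}.
\end{equation}
So the variance of $P(\eta)$ is bounded above and below. Hence $\E|Y|^3\le c$, and (\ref{anti}) holds for $Y$.

For a suitable $\alpha$ we have $1-|\chi(\omega)|=\E(1-\cos(\omega Y-\alpha))$. The $y\in[-2,2]$ for which $\omega y-\alpha$ is within $t\min(1,|\omega|)$ of $2\pi\mathbb Z$ form a set of measure at most $ct$. For a small fixed $t$, (\ref{anti}) and Chebyshev's inequality show that $Y$ lies in $[-2,2]$ and outside this set with probability at least $1/2$. The second bound follows.

By (\ref{anti}), the density of $Y$ exceeds $x$ on a set of measure at most $cx^{-5/3}$, so its $L^{3/2}$ norm is bounded. The Hausdorff--Young inequality gives $\int|\chi|^3\le c$. Finally,
\[
\int|\chi|^p\le\int_{-1}^1e^{-p\omega^2/c}d\omega+ce^{-(p-3)/c}\le c/\sqrt p .
\]
\end{proof}

\subsection{Proof of cell-by-cell results}

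\begin{proof}[Proof of Theorem \ref{cell}]
We use Stein's integration by parts for a radial weight. For fixed $y$ and $j=1,2$, the function $t\mapsto k_j(\|(t,y)\|)$ is Lipschitz and compactly supported, with gradient $-tk_{j-1}$ almost everywhere. Hence
\[
k_0\;t\otimes t=k_1I_E+\nabla_t^2k_2 .
\]
Integrate against $f\,dt$, move both derivatives onto $f$, and integrate against $\pi(dy)$. For small $h$, the compression of $\Gamma_K$ to $E$ is therefore exactly
\[
v(h)I_E+\E\big[k_2(\|Z\|)\,(\nabla_t^2f/f)(Z)\big].
\]
Since $k_2\ge0$ vanishes outside $[0,h]$, the result follows from $\mathbf A_1$ and (\ref{vw}).
\end{proof}

\subsection{Proof of norm results for log-concave laws}

\begin{proof}[Proof of Theorem \ref{main}]
All constants in this proof are universal. Put $x_1=x_0/(1-\varepsilon)$ and $\Lambda=\Lambda(x_1,\tau)$.

\medskip\emph{Step 1: the upper bound.} Let $\|u\|=1$ and let $P$ project onto a finite dimensional space containing $u$. On the ball of radius $h$ of this space put
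\[
g_1(z)=\ip{z-m_h}u,\qquad g_2=g_1^2-2hg_1-\phi .
\]
We check that $\int g_2\le0$ for both types of law in Fact 3. At a point where $g_1\ge0$ this is clear, since $g_1\le2h$.

Now take a segment of half-length $l$, parametrized by $t\in[-1,1]$, with density proportional to $e^{bt}$ and $\int g_1=0$. Then $\int g_1^2\le l^2\,\mathrm{Var}(t)$. Also $\phi\ge l^2(1-t^2)/2$ on the segment, because the difference is affine and nonnegative at both ends. So it suffices to show $\mathrm{Var}(t)\le\E(1-t^2)/2$. This is an equality for $b=0$. Otherwise it reads
\[
\frac1{b^2}-\frac1{\sinh^2b}\le\frac{\coth b}b-\frac1{b^2}.
\]
With $x=2b$ this becomes $\cosh x-1\le(x^2+x\sinh x)/4$, which holds term by term in the power series.

Fact 3, applied to the law of $PZ$ under $\PP_h$, now gives $\ip{C_hu}u\le\E_h\phi(PZ)$. Letting $P\uparrow I$ proves (\ref{upper}).

\medskip\emph{Step 2: a bound on $h^2/\tau$ and on $F(h)$.} We use twice the following observation. For a random variable $q\ge0$,
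\begin{equation}\label{hard}
-\log\E e^{-q}\le D-1\quad\Longrightarrow\quad\PP(q\le D)\ge e^{1-D}-e^{-D}\ge e^{-D}.
\end{equation}
By convexity and Lemma \ref{ball}(c) for $X/\sqrt\tau$, we have $\Lambda(x_0,\tau)\le\Lambda+5\mathcal D(\tau)\le5\Delta-1$. So $A=\{\|a\|^2\le5\tau\Delta\}$ satisfies $\mu(A)\ge e^{-5\Delta}$. Lemma \ref{ibp} with $\ell=1$ gives
\[
h^2-2\tau-h\sqrt{5\tau\Delta}\le\tau\,(5\Delta+\log F(h)).
\]
Since $h\sqrt{5\tau\Delta}\le(h^2+5\tau\Delta)/2$, we conclude that
\begin{equation}\label{size}
h^2/\tau+\log(1/F(h))\le c\Delta .
\end{equation}
Let $y\ne0$ and $M=\|\Gamma^{1/2}y\|$. By Fact 2, the density of $\ip Xy$ under $\PP_h$ is at most $1/(MF(h))$. Its variance is therefore at least $M^2F(h)^2/12$. Thus $C_h$ is injective, and we may normalize $y$ so that $\ip{C_hy}y=1$. Then (\ref{size}) gives $\log(1+M^2)\le c\Delta$.

\medskip\emph{Step 3: two test sets.} Normalize $u$ so that $\|u\|_\Gamma=1/8$, and put $b=\varepsilon u$. By Fact 1, the function
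\[
V(x,r)=-\log\E\exp\big(-\|X-x\|^2/\tau-(\ip Xy-r)^2\big)
\]
is convex on $H\times\R$. Let $Jx=(x/\sqrt\tau,\ip xy)$. The covariance $Q$ of $JX$ satisfies
\[
\det(I+Q)=\det\big(I+\Gamma/\tau+\Gamma^{1/2}y\otimes\Gamma^{1/2}y\big)\le e^{\mathcal D(\tau)}(1+M^2).
\]
Moreover $|\ip{Ju}z|\le\frac18\|\Gamma^{1/2}J^*z\|=\frac18\|Q^{1/2}z\|$ for all $z$. Lemma \ref{ball}(c) yields $V(\pm u,\pm\ip uy)\le c\Delta$.

Next let $R=\sqrt2Me^{\Lambda/2}$, so that $\PP(|\ip Xy|>R)\le e^{-\Lambda}/2$. Cover $[-R,R]$ by at most $R+1$ intervals of length $2$. For one of them, the event that it contains $\ip Xy$ contributes at least $e^{-\Lambda}/(2R+2)$ to $\E\exp(-\|X-x_1\|^2/\tau)$. Its midpoint $r_1$ satisfies
\[
V(x_1,r_1)\le1+\Lambda+\log(2R+2)\le c\Delta .
\]
Put $r_0=(1-\varepsilon)r_1$. By convexity, $V(x_0\pm b,r_0\pm\ip by)\le D-1$ with $D=c\Delta$. Set $T(z)=\ip{z-m_h}y$ and $\gamma=r_0-\ip{x_0+m_h}y$. By (\ref{hard}), both sets
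\[
A_\pm=\big\{a:\ \|a\mp b\|\le\sqrt{\tau D},\ \ |T(a)-\gamma\mp\ip by|\le\sqrt D\big\}
\]
have $\mu$-measure at least $e^{-D}$. Note that the offset $\gamma$ is the same for both signs.

\medskip\emph{Step 4: integration by parts.} Let $0<\ell(t)\le1+|t|$ and $|\ell'|\le1$. Below, $\ell$ and $\ell'$ are evaluated at $T(z)$. We have $\nabla\psi=-\ell z+\phi\ell'y$. For $\|z\|\le h$ and $a\in A_\pm$, dropping the term $\ell\|z\|^2\ge0$ gives
\[
\ip{\nabla\psi}{a-z}\ge\pm\big(\phi\ell'\ip by-\ell\ip zb\big)+\gamma\phi\ell'-h\sqrt{\tau D}\,\ell-\phi\,(\sqrt D+|T|).
\]
We know that $\E_hT^2=1$, that $\E_h\phi|T|\le\sqrt2\,\tau$ by (\ref{phi}), and that $h\sqrt{\tau D}\le c\tau\Delta$ by (\ref{size}). Define the linear functional
\[
\mathcal S(\ell)=\E_h\big[\phi\ell'\ip by-\ell\ip Zb\big].
\]
Lemma \ref{ibp}, applied to $A_+$ and to $A_-$, gives
\begin{equation}\label{S}
|\mathcal S(\ell)|+\gamma\,\E_h(\phi\ell')\le c\tau\Delta .
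\end{equation}
For $\ell=1$ this says $|\ip{m_h}b|\le c\tau\Delta$.

Now take $\ell_\pm(t)=\log(1+e^{\pm t})$, for which $\pm\ell_\pm'(t)\ge e^{-|t|}/2$. Jensen's inequality under the probability $(\phi/\tau)\,d\PP_h$ gives $\E_h(\phi e^{-|T|})\ge\tau e^{-\sqrt2}$. Choosing in (\ref{S}) the sign equal to that of $\gamma$, we find $|\gamma|\le c\Delta$. Then (\ref{S}) gives $|\mathcal S(\ell_\pm)|\le c\tau\Delta$ for both signs. Since $\ell_+(t)-\ell_-(t)=t$,
\[
|\tau\ip by-\ip{C_hb}y|=|\mathcal S(\ell_+)-\mathcal S(\ell_-)|\le c\tau\Delta .
\]
As $\|b\|_\Gamma=\varepsilon/8$, homogeneity proves (\ref{key}).

The bound on $(C_h/\tau-I)\Gamma^{1/2}$ follows from (\ref{upper}) and (\ref{key}). They also give, for all $y$,
\[
\sqrt\tau\,|\ip uy|\le(\|u\|+\kappa\|u\|_\Gamma)\,\|C_h^{1/2}y\| .
\]
Hence $u$ is in the range of $C_h^{1/2}$ and the right inequality in (\ref{inverse}) holds. The left one follows from (\ref{upper}).
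\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For each $\eta>0$ we eventually have $\lambda_k\le\eta^2k^{-2}$, so
\[
\sqrt t\,\mathcal D(t)\le o(1)+\sqrt t\int_0^\infty\log\Big(1+\frac{\eta^2}{tx^2}\Big)dx=o(1)+\pi\eta .
\]
Thus $\sqrt t\,\mathcal D(t)\to0$. By Lemma \ref{ball}(b), $(1-\varepsilon)\E(X|X\in B)$ is inner whenever $\PP(X\in B)>0$. Taking $B=H$ gives the origin, and taking small balls gives density. These points lie in the support, which is convex and contains $0$.

At an inner point $\kappa\to0$. So $C_hu/\tau\to u$ on $H_\Gamma$, and on all of $H$ by (\ref{upper}). By the min-max principle and (\ref{upper}), each fixed eigenvalue of $C_h$ is equivalent to $\tau$. This proves (i). Since $h^2/\tau\ge\mathrm{tr}\,C_h/\tau\to\infty$, Lemma \ref{kernel} applies. Together with (\ref{key}) and polarization it gives (ii). For (iii), the eigenvalues of $C_h+m_h\otimes m_h$ interlace those of $C_h$, and $m_h=0$ in the symmetric case.

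Finally, $\sum_{j\ge0}2^{-j/2}\mathcal D(2^{-j})\le c\sum_k\sqrt{\lambda_k}$. If this is finite, Lemma \ref{ball}(a) shows that $2^{-j/2}\Lambda(x,2^{-j})\to0$ for almost every $x$. Monotonicity in $t$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Construction.} Choose integers with $n_1\ge1000$, $n_{j+1}\ge n_j^2$ and $\inf_jn_j^a\bar\lambda_{3n_j}>0$. Put $\epsilon_j^2=n_j^{1-a}$ and $H=\R e\oplus\bigoplus_j(\R^{n_j}\times\R^{n_j})$. Take independent variables $\xi$, uniform on $[-1,1]$, and $U_j=(U_j',U_j'')$, uniform on
\[
\{(y',y'')\in\R^{n_j}\times\R^{n_j}:\ 3|y'|+|y''|\le6\}.
\]
Let $X$ have the law of $\xi e+\sum_j\epsilon_jU_j$ conditioned on the convex event
\[
|U_j'|\le\alpha(\xi):=\frac43-\frac{|\xi|}6\quad\text{for all }j .
\]
Before conditioning, $|U_j'|/2$ has the Beta$(n_j,n_j+1)$ law, so Chebyshev's inequality gives $\PP(|U_j'|>7/6)\le18/n_j$. The event therefore has positive probability.

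The law of $X$ is bounded, log-concave and invariant under sign changes of the coordinates, so $\Gamma$ is diagonal. By exchangeability, a coordinate of block $j$ has variance at most $36\epsilon_j^2/n_j=36n_j^{-a}$. Its index is at most $3n_j$. Hence $0<\lambda_k\le c\bar\lambda_k$. Multiplying $X$ by a small constant at the end gives $\lambda_k\le\bar\lambda_k$ and changes only the constant in the conclusion.

\medskip\emph{The conditional law.} Fix a large $j$ and write $n=n_j$, $\epsilon=\epsilon_j$, $h=2\epsilon$ and $O=(U_i)_{i\ne j}$. Put
\[
r=\epsilon^{-2}\Big(\xi^2+\sum_{i\ne j}\epsilon_i^2|U_i|^2\Big),\qquad G_p(\alpha,r)=\int_0^\alpha t^{n-1}(4-r-t^2)_+^p\,dt .
\]
In the ball of radius $h$ we have $|U_j''|\le2$ and $|U_j'|\le4/3$, so the constraint $3|U_j'|+|U_j''|\le6$ is automatic. Under $\PP_h$, given all other variables, $U_j''$ is thus uniform on a ball of squared radius $4-r-|U_j'|^2$.

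It follows that $(\xi,O)$ has a density proportional to $G_{n/2}(\alpha(\xi),r)\mathbf 1_{\{|\xi|\le l(O)\}}$ with respect to its original product law. Here $l(O)\le1$ expresses the constraints of the other blocks. It also follows that
\[
\E_h(\phi\,|\,\xi,O)=\frac{\epsilon^2}{n+2}\,\frac{G_{n/2+1}}{G_{n/2}} .
\]
The last ratio is at most $4$, and at least $2$ when $r\le1/9$. In particular $\tau\le4\epsilon^2/n=h^2/n$. Applying (\ref{upper}) to the at most $3\sqrt n$ coordinates that precede block $j$, we get
\[
\E_hr\le\frac{12}{\sqrt n}+36\sum_{i>j}\frac{\epsilon_i^2}{\epsilon^2}\longrightarrow0 .
\]
Hence $\PP_h(r>1/9)\to0$ and $\tau\asymp\epsilon^2/n=n^{-a}$.

\medskip\emph{The variance of $\xi$.} Let $\sigma^2=\E_h\xi^2=\ip{C_he}e$. For fixed $O$,
\[
\frac d{d\xi}\big[\xi\,G_{n/2+1}\big]=G_{n/2+1}-\frac{|\xi|}6\,\partial_\alpha G_{n/2+1}-\frac{(n+2)\xi^2}{\epsilon^2}\,G_{n/2}.
\]
The integral of the left side over $|\xi|\le l(O)$ is nonnegative. Therefore
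\[
\tau-\sigma^2\ge\frac{\epsilon^2}{6(n+2)}\,\E_h\Big[|\xi|\,\frac{\partial_\alpha G_{n/2+1}}{G_{n/2}}\Big].
\]
For $r\le1/9$ and $t\le4/3$, the logarithmic derivative in $t$ of the integrand of $G_{n/2+1}$ is at least
\[
\tfrac34(n-1)-\tfrac{12}{19}(n+2)\ge n/10 .
\]
So for $r\le1/9$ we have $\partial_\alpha G_{n/2+1}\ge\frac n{10}G_{n/2+1}\ge\frac n5G_{n/2}$. By Fact 2 and the Cauchy--Schwarz inequality, $\E_h(|\xi|\mathbf 1_{\{r\le1/9\}})\ge\sigma/8$ for large $j$. Thus
\[
\tau-\sigma^2\ge c\,\epsilon^2\sigma\ge c\,n\tau\sigma .
\]
Separating the cases $\sigma^2\le\tau/2$ and $\sigma^2>\tau/2$ gives
\[
1-\sigma^2/\tau\ge c\min(1,n\sqrt\tau)\ge c\,\tau^{1/2-1/a}.
\]
Since $\tau/h^2\le1/n$, Lemma \ref{kernel} gives the statement on $\Gamma_K$.
\end{proof}

\subsection{Proof of norm results for independent coordinates}

\begin{proof}[Proof of Theorem \ref{indep}]
We follow the Fourier proof of the local limit theorem, keeping the error uniform over directions. Constants depend only on $L$ and $K$, and $\delta$ is small.

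Let $\eta_k$ be the standardized coordinates under $\PP^\theta$. Put
\[
Y_k=\frac\theta{2s}(Z_k^2-\E^\theta Z_k^2),\qquad r_k=s_k/s\le\delta,\qquad\chi_k(\omega)=\E^\theta e^{i\omega Y_k}.
\]
Then $S/s=\sum Y_k$ and $\sum r_k^2=1$, and Lemma \ref{cf} applies to each $Y_k/r_k$. Take a finite sum $W=\sum a_k\eta_k$ with $\sum a_k^2=1$. Let $\varrho=\E^\theta(WS)/s$ and $\Phi_j(\omega)=\E^\theta(W^je^{i\omega S/s})$. With $(p_0,p_1,p_2)=(1,\ i\varrho\omega,\ 1-\varrho^2\omega^2)$, we claim that
\begin{equation}\label{four}
\int_\R\big|\Phi_j(\omega)-p_j(\omega)e^{-\omega^2/2}\big|\,d\omega\le c\delta,\qquad j=0,1,2 .
\end{equation}

\emph{Low frequencies.} Let $|\omega|\le c_1/\delta$, with $c_1\le1$ a small constant. Taylor's formula gives $\Phi_0=\exp(-\omega^2/2+O(\delta|\omega|^3))$ and
\begin{align*}
\alpha_k&:=\E^\theta(\eta_ke^{i\omega Y_k})/\chi_k=i\omega\,\E^\theta(\eta_kY_k)+O(\omega^2r_k^2),\\
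\beta_k&:=\E^\theta(\eta_k^2e^{i\omega Y_k})/\chi_k=1+O(|\omega|r_k).
\end{align*}
By independence, and since $\sum|a_k|r_k^2\le\delta$,
\begin{align*}
\Phi_1/\Phi_0&=\sum a_k\alpha_k=p_1+O(\delta\omega^2),\\
\Phi_2/\Phi_0&=\Big(\sum a_k\alpha_k\Big)^2+\sum a_k^2(\beta_k-\alpha_k^2)=p_2+O\big(\delta(|\omega|+|\omega|^3)\big).
\end{align*}
On this range the integrand in (\ref{four}) is thus at most $c\delta(1+|\omega|^5)e^{-\omega^2/4}$.

\medskip\emph{High frequencies.} For $|\omega|>c_1/\delta$ we have $A:=\sum\min(1,\omega^2r_k^2)\ge c_1^2/\delta^2$. Expand $W^j$ and use $|\E^\theta(\eta_ke^{i\omega Y_k})|\le\min(1,|\omega|r_k)$. The Cauchy--Schwarz inequality gives
\[
|\Phi_j|\le(1+A)\sup_{k,l}\prod_{\nu\ne k,l}|\chi_\nu| .
\]
Choose three disjoint finite sets of indices $G$, each with $R_G:=\sum_Gr_\nu^2\ge1/4$. Every pair $k,l$ misses one of them. By Lemma \ref{cf},
\[
|\Phi_j|\le c(1+A)e^{-A/c}\sum_G\prod_{\nu\in G}|\chi_\nu|^{1/2}\le c\delta\sum_G\prod_{\nu\in G}|\chi_\nu|^{1/2}.
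\]
The exponents $q_\nu=R_G/r_\nu^2\ge6$ satisfy $\sum_G1/q_\nu=1$, and Lemma \ref{cf} gives $\int|\chi_\nu|^{q_\nu/2}\le c/(r_\nu\sqrt{q_\nu})\le c$. By H\"older's inequality each product has a bounded integral. The Gaussian terms also contribute $O(\delta)$ on this range, and (\ref{four}) is proved.

\medskip\emph{Conclusion.} By Fourier inversion, the signed measures $\E^\theta(W^j;\,S/s\in dx)$ have densities uniformly within $c\delta$ of the standard normal density multiplied by $1$, $\varrho x$ and $1-\varrho^2+\varrho^2x^2$ respectively. These three products are Lipschitz. With $(d_0,d_1,d_2)=(1,0,1-\varrho^2)$ and $1/s\le\delta$, we obtain for any $q\ge0$
\begin{equation}\label{llt}
\sqrt{2\pi}\,s\,\E^\theta\big(W^jq(S)\big)=d_j\int q+O\Big(\delta\int(1+|x|)q(x)\,dx\Big).
\end{equation}
Let $\widetilde K(x)=K\big(\sqrt{1+2x/(\theta h^2)}\big)$ on $[-\theta h^2/2,0]$ and $\widetilde K=0$ elsewhere, and take $q(x)=e^x\widetilde K(x)$. By $\mathbf A_3$, $s_k\le c\,\theta\,\E^\theta Z_k^2$, so $1/\delta\le s\le c\,\theta h^2$. Hence $\widetilde K\ge K(1)/2$ on $[-1,0]$, and $\int(1+|x|)q\le c\int q$.

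For $u\neq0$ with finitely many nonzero coordinates, write $\ip Zu=\ip mu+\sigma W$. Here $\sigma^2=\ip{\Sigma u}u$ and $\sigma\varrho=\ip gu$. Since $d\PP/d\PP^\theta$ is proportional to $e^S$, (\ref{llt}) gives
\begin{align*}
\frac{\ip{\Gamma_Ku}u}{\E K(\|Z\|/h)}&=\frac{\E^\theta\big(\ip Zu^2q(S)\big)}{\E^\theta q(S)}\\
&=\ip mu^2+\sigma^2-\ip gu^2+O\big(\delta(\ip mu^2+\sigma^2)\big).
\end{align*}
This extends to all $u$ by continuity, which proves the operator inequality.

Lastly, $\theta k_1(\|Z\|)=\int_S^\infty\widetilde K$. If $\delta\to0$, then $\widetilde K\to K(1)$ boundedly on $(-\infty,0]$. By (\ref{vw}), (\ref{llt}) and dominated convergence,
\[
\frac{\theta v(h)}{\E K(\|Z\|/h)}\longrightarrow\frac{\int_{-\infty}^0|x|e^x\,dx}{\int_{-\infty}^0e^x\,dx}=1 .
\]
\end{proof}

\end{document}
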